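# A Near-Optimal Kernel-Independent Basis for Reduced-Rank Gaussian Process Regression in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank Gaussian process regression is cheapest when the basis functions do not depend on the covariance function, and most accurate when they are its eigenfunctions. This paper shows that both aims can be met, up to a logarithm in the rank. For every input distribution on $\mathbb R^d$ and every $\varepsilon\in(0,1)$ we construct one orthonormal basis that serves all scale mixtures of squared exponentials, including the Matérn covariance functions of every smoothness and length-scale. For each such covariance function and each $r$, the first $10r\lceil\log_2(1/\varepsilon)\rceil$ basis functions have mean-square error at most $8(\tau_r+\varepsilon)$, where $\tau_r$ is the error of the optimal rank-$r$ expansion. Nothing in this bound depends on the dimension or the input distribution, and the factor 8 can be brought arbitrarily close to one. We prove that the logarithm is necessary, and characterize the losses in rank that are achievable for all accuracies at once. We also give an operator-norm version and a fast randomized construction, after which the cost of evaluating the marginal likelihood is independent of the number of data points. The upper bounds rest on a trace inequality between covariance operators at two length-scales.

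**Keywords:** Gaussian process regression · reduced-rank approximation · Karhunen–Loève expansion · hyperparameter learning · effective dimension

## 1 Introduction

Gaussian process (GP) regression (Rasmussen and Williams, 2006) infers an unknown function from noisy values under the model

$$
f\sim\mathcal{GP}(0,s^2k(x,x')),\qquad y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),
$$

for $i=1,\dots,n$, where $k(x,x)=1$. A direct solution takes $O(n^3)$ operations. Because $k$ is rarely known, this cost is paid again for each candidate length-scale, smoothness and kernel family.

Reduced-rank methods expand $f$ in $m\ll n$ basis functions. The Karhunen–Loève basis minimizes the mean-square error, but it changes with $k$. Solin and Särkkä (2020) use the eigenfunctions of the Laplace operator on a domain around the inputs instead. These do not depend on $k$, so the data are processed once, in $O(nm^2)$ operations, and each candidate then costs $O(m^3)$. They view their basis as an approximation to the eigenfunctions of the covariance function. They also propose a variant adapted to an input density, whose analysis they leave open.

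Their tensor-product basis has $\hat m^d$ members, however small the optimal rank may be on the data at hand. This raises a question that does not depend on any particular construction. *How much rank must be given up when one basis has to serve every covariance function?*

We answer this question for the isotropic covariance functions that are valid in all dimensions. Let $\tau_r(k)$ be the error of the optimal rank-$r$ expansion under the input distribution. We construct a basis, depending only on that distribution and on $\varepsilon$, whose error after $m$ terms satisfies

$$
e_m(k)\le 8\,(\tau_r(k)+\varepsilon)\qquad\text{whenever}\qquad m\ge 10\,r\,\lceil\log_2(1/\varepsilon)\rceil. \tag{1}
$$

This holds for all $k$ in the class and all $r$ simultaneously. The input distribution is arbitrary and may be the empirical distribution of the data. No bound on the dimension, the diameter of the inputs or the range of length-scales is needed. The logarithm cannot be improved, even on the real line.

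Section 2 proves the underlying inequality and constructs the basis. Section 3 applies it to regression and hyperparameter learning. Section 4 states the error bounds and the matching lower bound, and Section 5 discusses earlier work. Section 6 concludes, and the longer proofs are collected in the appendix.

## 2 Approximating a Family of Covariance Functions

We first describe the class of covariance functions and the error measure. We then compare two length-scales and assemble the basis from that comparison.

### 2.1 Isotropic Covariance Functions as Scale Mixtures

Let $\mathcal R$ be the class of functions

$$
k(x,x')=\int_{[0,\infty)}e^{-t\|x-x'\|^2}\,\pi(dt), \tag{2}
$$

where $\pi$ is a probability measure. By Schoenberg (1938), these are exactly the continuous isotropic correlation functions that are positive definite in every dimension. The class contains the squared exponential, Matérn, rational quadratic and powered exponential families with all their parameter values. It is closed under products and mixtures.

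### 2.2 The Covariance Operator and Its Optimal Truncation

Fix a Borel probability measure $\mu$ on $\mathbb R^d$. The covariance operator

$$
Kg=\int k(\cdot,x')g(x')\,\mu(dx')
$$

is positive on $L^2(\mu)$ and has trace one. Its eigenvalues are denoted by $\gamma_1\ge\gamma_2\ge\cdots$. When $\mu$ is the empirical distribution of $n$ inputs, we identify $K$ with the Gram matrix divided by $n$.

Let $P_V$ be the orthogonal projection onto a subspace $V$. For $f\sim\mathcal{GP}(0,k)$, the error of $V$ and the optimal error at rank $r$ are

$$
e(V,K)=\mathbb E\|f-P_Vf\|_{L^2(\mu)}^2=\operatorname{Tr}[(I-P_V)K],
\qquad
\tau_r(K)=\min_{\dim V\le r}e(V,K)=\sum_{j>r}\gamma_j. \tag{3}
$$

For $\lambda>0$, the effective dimension is

$$
D_\lambda(K)=\operatorname{Tr}[K(K+\lambda)^{-1}]
=\min_W\Big\{\|W\|_{\rm HS}^2+\lambda^{-1}\operatorname{Tr}[(I-W)K(I-W)^*]\Big\}. \tag{4}
$$

The minimum is over Hilbert–Schmidt operators, and completing the square shows that it is attained at $W=K(K+\lambda)^{-1}$. Splitting the eigenvalues at index $r$ gives

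$$
D_\lambda(K)\le r+\tau_r(K)/\lambda. \tag{5}
$$

For a positive semidefinite $d\times d$ matrix $M$, let $K_M$ have the kernel $\exp(-(x-x')^{\mathsf T}M(x-x'))$, and abbreviate $K_t=K_{tI}$. By (2), $K=\int K_t\,\pi(dt)$. The error is linear in $K$, and an optimal subspace for $K$ is a competitor for each $K_t$. Hence

$$
e(V,K)=\int e(V,K_t)\,\pi(dt),\qquad \int\tau_r(K_t)\,\pi(dt)\le\tau_r(K). \tag{6}
$$

It therefore suffices to find a subspace that is nearly optimal for every $K_t$.

### 2.3 Comparing Two Length-Scales

The operators $K_t$ do not commute in general. Comparing spectral densities gives $K_t\preceq(T/t)^{d/2}K_T$ for $0<t\le T$, which deteriorates with both $d$ and $T/t$. The following averaged comparison has constant one.

**Theorem 1.** *Let $0\preceq M\preceq M'$. For every $\mu$ and every $\lambda>0$,*

$$
\operatorname{Tr}\big[K_M(K_{M'}+\lambda)^{-1}\big]\le D_\lambda(K_{M'}). \tag{7}
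$$

*Moreover, $\tau_r(K_M)\le\tau_r(K_{M'})$ for every $r$.*

*Proof.* Work in the complexification of $L^2(\mu)$. Let $\omega\sim\mathcal N(0,M'-M)$, and let $U$ be the random unitary operator of multiplication by $e^{\mathrm i\omega^{\mathsf T}x}$. For bounded $B$, put $\mathcal A(B)=\mathbb E[UBU^*]$.

The map $\mathcal A$ fixes the identity and multiplies an integral kernel by $\exp(-\tfrac12(x-x')^{\mathsf T}(M'-M)(x-x'))$. Thus, with $H=K_{(M+M')/2}$,

$$
\mathcal A(K_M)=H,\qquad \mathcal A(H)=K_{M'}.
$$

We use three properties of $\mathcal A$.

(a) Since $U$ and $U^*$ have the same law, $\operatorname{Tr}[K\mathcal A(B)]=\operatorname{Tr}[\mathcal A(K)B]$ for trace-class $K$.

(b) If $B$ is positive and invertible, then $\mathcal A(B)^{-1}\preceq\mathcal A(B^{-1})$. Indeed,
$$
\langle g,B^{-1}g\rangle=\sup_h\{2\operatorname{Re}\langle g,h\rangle-\langle h,Bh\rangle\},
$$
and a supremum of expectations is at most the expectation of the supremum.

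(c) By (3) and (4), both $\tau_r$ and $D_\lambda$ are unitarily invariant minima of affine functions. Neither can therefore decrease when $\mathcal A$ is applied.

Using (b), (a) and (c) in turn,

$$
\begin{aligned}
\operatorname{Tr}[K_M(K_{M'}+\lambda)^{-1}]
&=\operatorname{Tr}\big[K_M\,(\mathcal A(H+\lambda))^{-1}\big]\\
&\le\operatorname{Tr}\big[K_M\,\mathcal A((H+\lambda)^{-1})\big]\\
&=\operatorname{Tr}[H(H+\lambda)^{-1}]\le D_\lambda(K_{M'}).
\end{aligned}
$$

The second assertion follows by applying (c) twice. ∎

Consequently, the eigenfunctions at the shortest length-scale also serve all longer ones, including anisotropic ones.

**Corollary 2.** *Let $r,q\ge1$ be integers and $\tau>0$, and suppose that $\tau_r(K_{M'})\le\tau$. Let $V$ be spanned by the eigenfunctions of $K_{M'}$ with eigenvalue greater than $\tau/(q^2r)$. Then $\dim V\le 2q^2r$ and*

$$
e(V,K_M)\le(1+1/q)^2\tau\qquad\text{for all }0\preceq M\preceq M'.
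$$

*Proof.* Beyond the first $r$ eigenvalues, at most $q^2r$ exceed the threshold. This bounds the dimension. With $\lambda=\tau/(qr)$, the threshold is $\lambda/q$, so

$$
I-P_V\preceq(1+1/q)\,\lambda\,(K_{M'}+\lambda)^{-1}.
$$

By (7) and (5), $e(V,K_M)\le(1+1/q)(\lambda r+\tau)=(1+1/q)^2\tau$. ∎

### 2.4 Construction of the Basis

Fix an integer $q\ge1$. Given $r\ge1$ and $\tau>0$, call $t$ admissible if $\tau_r(K_t)\le\tau$. The value $t=0$ is admissible because $K_0$ has rank one.

If there is a largest admissible value $T$, let $V(r,\tau)$ be the subspace of Corollary 2 for $M'=TI$. Otherwise, take admissible values increasing to their supremum, and let $V(r,\tau)$ be the limit of the corresponding subspaces given by Lemma 10. In both cases $\dim V(r,\tau)\le2q^2r$, and

$$
e(V(r,\tau),K_M)\le(1+1/q)^2\tau
\quad\text{if } 0\preceq M\preceq tI\text{ and }\tau_r(K_t)\le\tau. \tag{8}
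$$

Next choose weights

$$
w_1\ge w_2\ge\cdots\ge0,\qquad \sum_j w_j\le1. \tag{9}
$$

The weight $w_j$ is the share of the rank spent on errors of order $2^{-j}$. For $b=0,1,2,\dots$, define

$$
W_b=\sum_{i\ge1}V\big(\lfloor 2^bw_{\lceil i/q\rceil}\rfloor,\;2^{-i/q}\big), \tag{10}
$$

omitting the terms whose first argument is zero. Then $\dim W_b\le2q^32^b$.

Let $g_0,g_1,\dots$ be dense in $L^2(\mu)$. Orthonormalizing $W_0,g_0,W_1,g_1,\dots$ in this order gives an orthonormal basis $\phi_1,\phi_2,\dots$. Its first $5q^32^b$ members span a space containing $W_b$.

For any ordered orthonormal basis, we write $P_m$ for the projection onto its first $m$ members, with $P_m=I$ if there are fewer than $m$. We also write $e_m(k)=\operatorname{Tr}[(I-P_m)K]$ and $\tau_r(k)=\tau_r(K)$.

## 3 Application of the Basis to GP Regression

In this section $\mu$ is the empirical distribution of the inputs. The matrix $\Phi_{ij}=\phi_j(x_i)$, $j\le m$, then satisfies $\Phi^{\mathsf T}\Phi=nI$.

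### 3.1 Gaussian Process Regression

Let $\mathbf c(f)\in\mathbb R^m$ be the coefficients of $P_mf$, or the sampled coefficients of Theorem 4 below. Put $\tilde f=\sum_jc_j(f)\phi_j$. The reduced model keeps the prior on $f$ and replaces the observation equation by $y_i=\tilde f(x_i)+\epsilon_i$.

Let $\mathbf b=\Phi^{\mathsf T}\mathbf y/n$ and $\lambda=\sigma^2/n$. In the reduced model, $\mathbf b$ equals $\mathbf c(f)$ plus $\mathcal N(0,\lambda I)$ noise. Writing $\Lambda=\operatorname{Cov}(\mathbf c)$ and $\mathbf h_*=\operatorname{Cov}(\mathbf c,f(x_*))$, the predictions are

$$
\mathbb E[f(x_*)]=\mathbf h_*^{\mathsf T}(\Lambda+\lambda I)^{-1}\mathbf b,
\qquad
\mathbb V[f(x_*)]=s^2-\mathbf h_*^{\mathsf T}(\Lambda+\lambda I)^{-1}\mathbf h_*.
$$

### 3.2 Learning the Hyperparameters

The negative log marginal likelihood $\tilde{\mathcal L}$ of the reduced model is given by

$$
2\tilde{\mathcal L}=\log|n\Lambda+\sigma^2I|+(n-m)\log\sigma^2
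+\mathbf b^{\mathsf T}(\Lambda+\lambda I)^{-1}\mathbf b
+\frac{\mathbf y^{\mathsf T}\mathbf y-n\mathbf b^{\mathsf T}\mathbf b}{\sigma^2}+n\log2\pi. \tag{11}
$$

The observations enter only through $\mathbf b$ and $\mathbf y^{\mathsf T}\mathbf y$, whichever covariance function is tried. The mean-square error controls the resulting inference about both the function and the hyperparameters.

**Proposition 3.** *Place any prior on $\theta=(k,s,\sigma)$, with $k\in\mathcal R$. Let $p$ and $\tilde p$ denote the exact and reduced models. Then*

$$
\mathbb E_{\mathbf y\sim p}\,\mathrm{KL}\big(p(\theta,f\mid\mathbf y)\,\|\,\tilde p(\theta,f\mid\mathbf y)\big)
\le\mathbb E\Big[\frac n{2\sigma^2}\|f-\tilde f\|_{L^2(\mu)}^2\Big].
$$

*For $\tilde f=P_mf$, the right-hand side is $\mathbb E_\theta[ns^2e_m(k)/(2\sigma^2)]$.*

*Proof.* The models give $(\theta,f)$ the same law. Given $(\theta,f)$, their observations are Gaussian with the same covariance $\sigma^2I$. The right-hand side is therefore the divergence between the joint laws of $(\theta,f,\mathbf y)$. By the chain rule, it equals the left-hand side plus $\mathrm{KL}(p(\mathbf y)\|\tilde p(\mathbf y))\ge0$. ∎

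### 3.3 Computational Complexity

The construction in Section 2.4 uses eigendecompositions of $n\times n$ matrices. These can be avoided at the expense of a further logarithm. We count arithmetic operations and kernel evaluations at unit cost.

Suppose that the nonzero distances between inputs lie in a known interval $[a,\Delta a]$. For an integer $J\ge1$, put $L_*=J+\log(2n)+\log\log(3\Delta)$. The next result is proved in Appendix A.5.

**Theorem 4.** *Let $1\le r\le n$ and $0<\delta\le1/2$. For some $\bar m=O(rJ\log(rL_*/\delta))$, a randomized algorithm using $O(L_*n\bar m(\bar m+d))$ operations returns $m\le\bar m$ orthonormal functions such that, with probability at least $1-\delta$,*

$$
e_m(k)\le26\,(\tau_r(k)+2^{-J})\qquad\text{for all }k\in\mathcal R. \tag{12}
$$

*In a further $O(nm^2\log(3m))$ expected operations it draws $N=\lceil8m\log(3m)\rceil$ inputs $Z$ and forms an $m\times N$ matrix $S$. Neither depends on $k$. The coefficients $\mathbf c(f)=Sf(Z)$ satisfy*

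$$
\mathbb E_Z\|f-\tilde f\|_{L^2(\mu)}^2\le2\|f-P_mf\|_{L^2(\mu)}^2\qquad\text{for every }f. \tag{13}
$$

*All implied constants are absolute.*

With these coefficients, $\Lambda=s^2S\,k(Z,Z)\,S^{\mathsf T}$. Once the distances within $Z$ are stored, (11) costs $O(m^3\log^2(3m))$ for each covariance function, independently of $n$ and $d$. Bound (12) holds for all covariance functions at once. Bound (13) holds in expectation, which is the form that Proposition 3 needs.

## 4 Convergence Analysis

We first bound the mean-square error and show that the bound is sharp. We then turn to the operator norm.

### 4.1 Mean-Square Error

The following is the main theorem. It is proved in Appendix A.2.

**Theorem 5.** *Let $\mu$ be any Borel probability measure on $\mathbb R^d$, let $q\ge1$ be an integer, and let the weights satisfy (9). For all $k\in\mathcal R$ and all integers $r,J\ge1$ with $w_J>0$, the basis of Section 2.4 satisfies*

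$$
e_m(k)\le(1+1/q)^3\big(\tau_r(k)+2^{-J}\big)
\qquad\text{whenever}\qquad m\ge\frac{10q^3r}{w_J}. \tag{14}
$$

*The same right-hand side bounds the error for every anisotropic version $k(Bx,Bx')$ with $\|B\|\le1$.*

**Remark 6.** Taking $q=1$ and $w_1=\dots=w_J=1/J$ gives (1). Taking $w_j$ proportional to $1/(j\log^2(j+1))$ gives one basis for all accuracies, with $m=O(q^3rJ\log^2(J+1))$.

### 4.2 Necessity of the Logarithm

The summability condition in (9) cannot be relaxed. The following converse is proved in Appendix A.3.

**Theorem 7.** *Let $A\ge1$ and $1\ge w_1\ge w_2\ge\cdots\ge0$. Suppose that every finitely supported probability measure on $\mathbb R$ admits an orthonormal basis with*

$$
e_m(k)\le A\,(\tau_r(k)+2^{-J})\qquad\text{whenever}\qquad mw_J\ge r,
$$

*for all squared exponential $k$ and all $r,J\ge1$. Then $\sum_jw_j\le4\lceil\log_2(8A)\rceil$.*

Theorems 5 and 7 determine the cost of kernel independence. Let $g\ge1$ be nondecreasing. Up to constant factors in rank and error, a rank of $r\,g(J)$ is achievable for all input distributions, ranks and accuracies if and only if

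$$
\sum_{J\ge1}\frac1{g(J)}<\infty.
$$

For one prescribed accuracy $\varepsilon=2^{-J}$, apply Theorem 7 with $J$ equal weights. It follows that the optimal factor is $\Theta(\log(1/\varepsilon))$, in every dimension.

### 4.3 Error in the Operator Norm

Preconditioning and spectral approximation require control of the largest eigenvalue of the residual. The next theorem, proved in Appendix A.4, provides this.

**Theorem 8.** *There is an absolute constant $C$ with the following property. For every $\mu$ and every integer $J\ge1$ there is an orthonormal basis such that, for all $k\in\mathcal R$ and $r\ge1$,*

$$
\|(I-P_m)K(I-P_m)\|\le\frac{44\,(\tau_r(k)+2^{-J})}{r}
\qquad\text{whenever}\qquad m\ge CrJ^2\log^3(2rJ).
$$

With $J=1$, the residual is $O(m^{-1}\log^3(2m))$ with an absolute constant, for all covariance functions in $\mathcal R$ and all dimensions. Up to the logarithms this is optimal, as $m+1$ widely separated inputs show.

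**Corollary 9.** *For the basis of Theorem 8, let $k\in\mathcal R$, $\lambda\ge2^{-J}$ and $0<\eta\le1$. Put $r=\lceil44(2D_\lambda(K)+1)/\eta^2\rceil$. If $m\ge CrJ^2\log^3(2rJ)$, then*

$$
(1+\eta)^{-2}(K+\lambda)\preceq P_mKP_m+\lambda\preceq(1+\eta)^2(K+\lambda).
$$

*Proof.* At most $2D_\lambda(K)\le r$ eigenvalues exceed $\lambda$. Every other eigenvalue satisfies $\gamma\le2\lambda\gamma/(\gamma+\lambda)$, so $\tau_r(k)\le2\lambda D_\lambda(K)$. Theorem 8 then gives $\|K^{1/2}(I-P_m)\|\le\eta\sqrt\lambda$.

By the triangle inequality, the square roots of the two quadratic forms at a vector $g$ differ by at most $\eta\sqrt\lambda\|g\|$. Each is at least $\sqrt\lambda\|g\|$, and the claim follows. ∎

Thus one basis gives a spectral approximation of all these regularized Gram matrices, each at a rank within logarithmic factors of its own effective dimension.

## 5 Relationship to Other Methods

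We compare the results with methods whose basis depends on the covariance function and with methods whose basis does not. We then credit the tools used in the proofs.

### 5.1 Eigenfunction and Nyström Methods

Numerical Karhunen–Loève expansions (Greengard and O'Neil, 2022) attain the optimal rank for a given covariance function. Nyström approximations with ridge leverage sampling come within a logarithm of the effective dimension (Musco and Musco, 2017). Burt et al. (2019) bound the divergence of sparse variational posteriors by the eigenvalue tail, and Proposition 3 is an elementary bound of the same kind. In these works the basis functions change with the covariance function.

Kressner et al. (2020) construct certified cross approximations for a parametrized family of covariance matrices. Their aim is close to ours. The additional content here is an a priori comparison with the optimal rank of each member of an unbounded family.

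### 5.2 Fixed Spectral and Interpolation Bases

The error analysis of the Laplace basis has been developed by Riutort-Mayol et al. (2023) and sharpened by Zhu and Li (2026). Barnett et al. (2023) give explicit bounds for equispaced Fourier grids. Gauss–Legendre features (Shustin and Avron, 2022) and structured kernel interpolation (Wilson and Nickisch, 2015) also separate the basis from the hyperparameters. All of these use tensor grids, whose size is exponential in $d$. Greengard (2021) computes Fourier quadratures for a range of hyperparameters on an interval.

These bases are explicit, and the spectral ones have a diagonal coefficient covariance. Our basis depends on the inputs, and its matrix $\Lambda$ is full. In return, its rank follows the optimal rank on every data set. We are not aware of an earlier guarantee of this kind that is uniform in the dimension, the input distribution and the range of length-scales.

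### 5.3 Related Inequalities

Property (b) in the proof of Theorem 1 is an instance of an inequality of Choi (1974). For matrices, the monotonicity of $\tau_r$ is the majorization theorem of Bapat and Sunder (1985). Buscemi et al. (2016) combine a map, its adjoint and operator concavity of the logarithm to bound entropy gain. Our two half-steps use the same device with the inverse.

For $n$ distinct inputs, $M=0$ and $\lambda\to0$, inequality (7) says that the entries of the inverse Gram matrix sum to at most $n$. This case is known in the theory of magnitude of metric spaces (Asao and Gomi, 2025).

The dyadic argument in Lemma 12 is that of the Rademacher–Menshov theorem, and (9) plays the role of Kraft's inequality in coding. The sampling step in Theorem 4 is the weighted least-squares method of Cohen and Migliorati (2017).

## 6 Conclusion and Discussion

We have shown that a basis can be chosen before the covariance function at the cost of a factor $\Theta(\log(1/\varepsilon))$ in rank. The cost is the same in every dimension. The separation between data processing and hyperparameter learning proposed by Solin and Särkkä is therefore available whenever the covariance functions of interest have good low-rank approximations individually. When their optimal ranks are large, no basis can help.

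Some restriction on the covariance functions is necessary. Under the uniform distribution on $[0,1]$, the covariance $\cos(\omega(x-x'))$ has rank at most two. Yet by the Riemann–Lebesgue lemma, the error of any fixed finite-dimensional subspace tends to one as $\omega\to\infty$.

We do not claim that the power of $q$ in Theorem 5, or the additional logarithms in Theorems 4 and 8, are optimal. The operation counts assume exact arithmetic, and no numerical experiments are reported.

## Appendix A Proofs of the Theorems

### A.1 Auxiliary Lemmas

The first lemma passes to limits of subspaces. The other two are needed only for Theorem 8.

**Lemma 10.** *Let $V_1,V_2,\dots$ be subspaces of dimension at most $p$. There are a subspace $V$ of dimension at most $p$ and a subsequence along which, for every positive trace-class $K$,*

$$
e(V,K)\le\liminf_i e(V_i,K),
$$
$$
\|(I-P_V)K(I-P_V)\|\le\liminf_i\|(I-P_{V_i})K(I-P_{V_i})\|.
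$$

*Proof.* Pass to a subsequence along which the dimension is constant and orthonormal bases of the $V_i$ converge weakly. Let $V$ be the span of the limits. If $g\perp V$, then $P_{V_i}g\to0$ in norm, so

$$
\langle g,Kg\rangle=\lim_i\langle g,(I-P_{V_i})K(I-P_{V_i})g\rangle.
$$

This gives the second inequality. For the first, sum over an orthonormal basis of $V^\perp$ and apply Fatou's lemma. ∎

For fixed $\lambda>0$, write $A_t=K_t+\lambda$ and $\Gamma(t)=\log\det(I+K_t/\lambda)$, using the Fredholm determinant.

**Lemma 11.** *The function $\Gamma$ is continuous and nondecreasing. For $u\le t$, the eigenvalues $c_i>-1$ of $C_{u,t}=A_t^{-1/2}(K_u-K_t)A_t^{-1/2}$ satisfy*

$$
\sum_i\big(c_i-\log(1+c_i)\big)\le\Gamma(t)-\Gamma(u). \tag{15}
$$

*Proof.* Let $\xi\sim\mathcal N(0,I)$. Then $K_t$ is the expectation of the rank-one projection onto $x\mapsto\exp(\mathrm i\sqrt{2t}\,\xi^{\mathsf T}x)$. By dominated convergence, $K_t$ is continuous in trace norm, so $\Gamma$ is continuous.

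Theorem 1 gives $\operatorname{Tr}C_{u,t}\le0$. Multiplicativity of the determinant gives $\log\det(I+C_{u,t})=\Gamma(u)-\Gamma(t)$. Subtracting proves (15). Its left-hand side is nonnegative, so $\Gamma$ is nondecreasing. ∎

**Lemma 12.** *Let $\Gamma(T)\le\Gamma_0$ and $L=\lceil\log_2(2+\Gamma_0)\rceil$. There is a subspace $V$ of dimension at most $4L^3\Gamma_0$ such that*

$$
\langle g,K_tg\rangle\le22\lambda\|g\|^2\qquad\text{for all }g\perp V\text{ and }0\le t\le T.
$$

*Proof.* By Lemma 11, choose $0=t_0\le\dots\le t_{2^L}=T$ with equally spaced values of $\Gamma$. Each increment is at most $2^{-L}\Gamma_0\le1$.

For $0<i<2^L$, let $i^+=i+2^v$, where $2^v$ is the largest power of two dividing $i$. From any such index, at most $L$ steps $i\mapsto i^+$ reach $2^L$. There are $2^{L-v-1}$ indices with a given $v$, so

$$
\sum_{0<i<2^L}\big(\Gamma(t_{i^+})-\Gamma(t_i)\big)\le L\Gamma_0/2. \tag{16}
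$$

If $c>1/L$, then $c-\log(1+c)\ge1/(4L^2)$. By (15), the operator $C_{t_i,t_{i^+}}$ therefore has at most $4L^2(\Gamma(t_{i^+})-\Gamma(t_i))$ eigenvalues above $1/L$. For each corresponding eigenvector $h$, include $A_{t_{i^+}}^{1/2}h$ in $V$. For $g\perp V$ this ensures

$$
\langle g,A_{t_i}g\rangle\le(1+1/L)\langle g,A_{t_{i^+}}g\rangle.
$$

Also include the eigenfunctions of $K_T$ with eigenvalue above $\lambda$. There are at most $\Gamma_0/\log2$ of them. By (16),

$$
\dim V\le2L^3\Gamma_0+\Gamma_0/\log2\le4L^3\Gamma_0.
$$

Finally, let $t\in[t_{i-1},t_i]$. Since $3-\log4>1$, inequality (15) gives $A_t\preceq4A_{t_i}$. Hence, for $g\perp V$,

$$
\langle g,A_tg\rangle\le4(1+1/L)^L\langle g,A_Tg\rangle\le8\mathrm e\,\lambda\|g\|^2\le22\lambda\|g\|^2.\qquad\blacksquare
$$

### A.2 Proof of Theorem 5

Let $b\ge0$ be the least integer with $2^bw_J\ge r$. Then $5q^32^b\le10q^3r/w_J\le m$, so the range of $P_m$ contains $W_b$. Since the weights are nonincreasing, each term of (10) with $i\le qJ$ has first argument at least $r$.

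Fix $t\ge0$ and $0\preceq M\preceq tI$. Let $i$ be the largest integer in $\{0,\dots,qJ\}$ with $\tau_r(K_t)\le2^{-i/q}$. Then

$$
e(W_b,K_M)\le(1+1/q)^2\,2^{-i/q}.
$$

For $i\ge1$ this follows from (8), and for $i=0$ from $\operatorname{Tr}K_M=1$.

If $i=qJ$, then $2^{-i/q}=2^{-J}$. Otherwise, maximality gives $2^{-i/q}<2^{1/q}\tau_r(K_t)\le(1+1/q)\tau_r(K_t)$. In both cases,

$$
e(W_b,K_M)\le(1+1/q)^3\big(\tau_r(K_t)+2^{-J}\big).
$$

Take $M=tB^{\mathsf T}B$, integrate against $\pi(dt)$ and use (6). This proves the anisotropic assertion, and $B=I$ gives (14). ∎

### A.3 Proof of Theorem 7

We build groups of inputs that become visible at different length-scales, so that each needs its own share of the basis.

Put $p=\lceil\log_2(8A)\rceil$ and $\beta_i=2^{-pi}$. If $w_{2p}=0$, the conclusion is immediate. Otherwise fix any $h\ge1$ with $w_{p(h+1)}>0$. Take $m$ so large that

$$
n_i=\lfloor mw_{p(i+1)}\rfloor-1\ge1,\qquad i=1,\dots,h.
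$$

For large $R$, let $X_i=\{R^{2i},2R^{2i},\dots,n_iR^{2i}\}$. Give each point of $X_i$ mass $\beta_i/n_i$, and put the remaining mass at the origin. We represent operators in the orthonormal basis of normalized point indicators. Let $\Pi_i$ be the coordinate projection onto $X_i$.

Set $t_i=R^{-2(2i-1)}$ and let $R\to\infty$. The kernel at $t_i$ tends to one between points of $\{0\}\cup X_1\cup\dots\cup X_{i-1}$. It tends to zero between all other pairs of distinct points. Thus, for a vector $v_i$,

$$
K_{t_i}\longrightarrow v_iv_i^{\mathsf T}+\sum_{l=i}^h\frac{\beta_l}{n_l}\Pi_l.
$$

In particular, $\tau_{n_i+1}(K_{t_i})\le2\beta_{i+1}+o(1)$.

Apply the hypothesis with $r=n_i+1$ and $J=p(i+1)$. This gives

$$
\frac{\beta_i}{n_i}\big(n_i-\operatorname{Tr}[P_m\Pi_i]\big)
\le3A\beta_{i+1}+o(1)\le\tfrac38\beta_i+o(1).
$$

The $o(1)$ terms are uniform in the projection $P_m$, because the matrices have fixed size. For large $R$, therefore, $\operatorname{Tr}[P_m\Pi_i]\ge n_i/2$ for every $i$. The $\Pi_i$ are mutually orthogonal, so

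$$
m\ge\operatorname{Tr}P_m\ge\frac12\sum_{i=1}^h\big(mw_{p(i+1)}-2\big).
$$

Letting $m\to\infty$ gives $\sum_{i=1}^hw_{p(i+1)}\le2$. Since $h$ was arbitrary and the weights are nonincreasing, $\sum_{j\ge2p}w_j\le2p$. The remaining weights sum to less than $2p$. ∎

### A.4 Proof of Theorem 8

Let $\rho$ be a power of two, let $0\le j\le J$, and set $\lambda=2^{-j}/\rho$. Suppose that $\tau_\rho(K_T)\le2^{-j}$. Apply concavity of the logarithm to the first $\rho$ eigenvalues, whose sum is at most one, and apply $\log(1+x)\le x$ to the others. This gives

$$
\Gamma(T)\le\rho\log(1+2^j)+\rho\le\rho(J+2).
$$

Use Lemma 12 at the largest such $T$, or combine it with Lemma 10 if there is no largest one. We obtain a subspace $V_{\rho,j}$ of dimension $O(\rho J\log^3(2\rho J))$ such that

$$
\langle g,K_tg\rangle\le\frac{22\cdot2^{-j}}{\rho}\|g\|^2
\qquad\text{if }g\perp V_{\rho,j}\text{ and }\tau_\rho(K_t)\le2^{-j}.
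$$

Let $Y_\rho=\sum_{j=0}^JV_{\rho,j}$. For any $t$, the largest $j\le J$ with $\tau_\rho(K_t)\le2^{-j}$ satisfies $2^{-j}\le2\tau_\rho(K_t)+2^{-J}$. Integrating and using (6),

$$
\langle g,Kg\rangle\le\frac{44(\tau_\rho(K)+2^{-J})}{\rho}\|g\|^2\qquad\text{for }g\perp Y_\rho.
$$

Orthonormalize $Y_1,Y_2,Y_4,\dots$, interlaced with a dense sequence as in Section 2.4. Given $r$, choose $\rho$ with $r\le\rho<2r$. Then $Y_\rho$ lies in the span of the first $O(rJ^2\log^3(2rJ))$ basis functions, and $\tau_\rho\le\tau_r$. This proves the theorem. ∎

### A.5 Proof of Theorem 4

We use the following result of Musco and Musco (2017). Given entry access to a positive semidefinite $n\times n$ matrix $K$, and parameters $\lambda>0$ and $\delta'\in(0,1/32)$, their recursive sampling algorithm has the following properties with probability at least $1-3\delta'$. It selects $p=O(D_\lambda(K)\log(D_\lambda(K)/\delta'))$ columns, using $O(np)$ entries and $O(np^2)$ operations. The resulting Nyström approximation satisfies

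$$
0\preceq\tilde K\preceq K\preceq\tilde K+\lambda I. \tag{17}
$$

In our calls, $\operatorname{Tr}K=1$ and $\lambda\le1$, so $D_\lambda(K)\ge1/2$.

**A test for one length-scale.** Fix $1\le j\le J$ and put $\lambda=2^{-j}/r$. To test a value $T$, run the algorithm on $K=K_T$. Stop and declare failure if it exceeds the resources allowed when $D_\lambda(K)\le2r$. Otherwise compute

$$
\hat D=D_\lambda(\tilde K)+\operatorname{Tr}(K-\tilde K)/\lambda
$$

in $O(np^2)$ operations, and pass if $\hat D\le6r$.

Under (17),

$$
D_\lambda(K)\le\hat D\le3D_\lambda(K).
$$

The first inequality follows by taking $W=\tilde K(\tilde K+\lambda)^{-1}$ in (4). For the second, $D_\lambda(\tilde K)\le D_\lambda(K)$, and the $i$th eigenvalue of $K-\tilde K$ is at most $\min(\gamma_i,\lambda)\le2\lambda\gamma_i/(\gamma_i+\lambda)$.

On the success event of the sampling algorithm, we can draw two conclusions. First, by (5), the test passes if $\tau_r(K_T)\le2^{-j}$. Second, suppose that it passes, and let $V$ be the range of $\tilde K$. Then (17) gives $\|(K_T+\lambda)^{1/2}(I-P_V)\|^2\le2\lambda$, or equivalently $I-P_V\preceq2\lambda(K_T+\lambda)^{-1}$. Theorem 1 yields

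$$
e(V,K_t)\le2\lambda\cdot6r=12\cdot2^{-j}\qquad\text{for all }t\le T. \tag{18}
$$

**The search.** Let $\zeta=2^{-J}/\sqrt n$. Define $t_0=0$, $t_1=\zeta/(\Delta a)^2$ and $t_{i+1}=(1+\zeta)t_i$ for $i\ge1$. Stop at the first $t_G\ge a^{-2}\log(1/\zeta)$, and put $t_{G+1}=\infty$. Then $\log(G+1)=O(L_*)$.

For $t\in[t_i,t_{i+1})$, the kernels at $t$ and $t_i$ differ by at most $\zeta$ on the inputs. The operator $K_t-K_{t_i}$ thus has Hilbert–Schmidt norm at most $\zeta$, and trace norm at most $2^{-J}$.

Declare that $t_0$ passes, with $V$ the constant functions, and that $t_{G+1}$ fails. Bisection finds, in $O(L_*)$ tests, an index $i$ such that $t_i$ passes and $t_{i+1}$ fails. Let $V_j$ be the subspace obtained at $t_i$. Choose $\delta'$ to be a sufficiently small multiple of $\delta/(JL_*)$, so that all calls for all $j$ succeed with probability at least $1-\delta$.

On this event, every $t$ with $\tau_r(K_t)\le2^{-j}$ is smaller than $t_{i+1}$. Otherwise, monotonicity of $\tau_r$ would force $t_{i+1}$ to pass. By (18) and the trace-norm bound, $e(V_j,K_t)\le13\cdot2^{-j}$ for every such $t$.

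Return an orthonormal basis of $V_1+\dots+V_J$. For any $t$, take the largest $j\in\{0,\dots,J\}$ with $\tau_r(K_t)\le2^{-j}$. The error at $t$ is at most $13\cdot2^{-j}\le26(\tau_r(K_t)+2^{-J})$, the case $j=0$ being trivial. Now (6) gives (12).

Each test uses at most $p=O(r\log(rL_*/\delta))$ columns and $O(np(p+d))$ operations. With $\bar m=Jp$, the tests and the final orthonormalization have the stated cost.

**The coefficients.** Write $\boldsymbol\phi(x)=(\phi_1(x),\dots,\phi_m(x))^{\mathsf T}$. Draw $z_1,\dots,z_N$ independently from the probability measure $m^{-1}\|\boldsymbol\phi(x)\|^2\mu(dx)$, and put

$$
Q=\frac mN\sum_{l=1}^N\frac{\boldsymbol\phi(z_l)\boldsymbol\phi(z_l)^{\mathsf T}}{\|\boldsymbol\phi(z_l)\|^2},
\qquad
\mathbf u(f)=\frac mN\sum_{l=1}^N\frac{\boldsymbol\phi(z_l)f(z_l)}{\|\boldsymbol\phi(z_l)\|^2}.
$$

The matrix $Q$ has mean $I$ and is a sum of independent positive semidefinite terms of norm $m/N$. By the matrix Chernoff bound (Tropp, 2012), the event $Q\succeq I/2$ fails with probability at most $m\exp(-N/(8m))\le1/2$. Redraw until it holds, and set $\mathbf c(f)=Q^{-1}\mathbf u(f)$. This defines $S$.

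Let $g=f-P_mf$. Before conditioning, the summands of $\mathbf u(g)$ are independent with mean zero, so $\mathbb E\|\mathbf u(g)\|^2\le(m/N)\|g\|^2$. Conditioning at most doubles this expectation. The coefficients reproduce $P_mf$ exactly, and therefore

$$
\mathbb E_Z\|f-\tilde f\|^2
=\|g\|^2+\mathbb E_Z\|Q^{-1}\mathbf u(g)\|^2
\le\Big(1+\frac{8m}N\Big)\|g\|^2\le2\|g\|^2.\qquad\blacksquare
$$
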